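# Sharp Limits on the Gain of Directed Information over Granger Causality for Bags of Words

Claude

*Autonomous unpublished manuscript*

**Abstract**—Directed information (DI) has been proposed as a similarity measure for videos with bag-of-words features because it captures nonlinear dependence that Granger causality misses. We determine how large this gain can be when only the per-frame histograms are observed. The model has $n$ i.i.d. feature tracks, $M$ frames per video, and $p$ codewords. For every track distribution and every $n$, the DI between the two histogram sequences exceeds a ridge regularized linear Granger measure by at most $M(p-1)\ln(186M)$ nats. For large $n$, a construction from Hadamard matrices attains $(1-o(1))M(p-1)\ln M$ as $M\to\infty$, uniformly in $p$. If the $2M$ frames of a track are $t$-wise independent, with $2\le t<2M$, the Granger measure vanishes. For fixed $M$, the largest DI over all such distributions and all $n$ then has order $p^{(2M-t)/(2M-1)}$.

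**Index Terms**—Anti-concentration, bag of words, broken samples, directed information, Granger causality, nonlinear information flow.

## I. INTRODUCTION

A bag of words records how often each codeword occurs in a frame. It does not record which feature in one frame corresponds to which feature in another. Correlations between frames survive this loss, since the covariance of the counts is a multiple of the covariance of a single feature. It is less clear how much nonlinear dependence survives.

The question arises from the work of Chen, Hero, and Savarese [1] on shrinkage optimized directed information assessment (SODA). They describe frames by bags of words and present DI as a nonlinear extension of Granger causality. They report better retrieval than a Granger measure with covariance shrinkage, and suggest that its Gaussian model may be the reason. Their estimator, however, is analyzed for $n$ i.i.d. realizations of the joint codeword sequence of both videos. This presupposes a matching of features across frames and videos, which bags of words do not supply.

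We keep the sampling model of [1] and ask how far DI can exceed Granger causality without that matching. We prove three things.

1) For arbitrary distributions, the excess over a ridge regularized Granger measure is at most $M(p-1)\ln(186M)$, whatever the number of features.

2) The leading constant is optimal as $M\to\infty$. For $M\ge3$ and $p\ge2M+2$, the order $Mp\ln M$ is attained with a Granger measure of exactly zero. Both examples take $n$ large.

3) For $t$-wise independent frames, $2\le t<2M$, and fixed $M$, the largest DI has order $p^{(2M-t)/(2M-1)}$. For $t=2M-1$ we also find the exact constant.

These results concern population quantities, so they limit the signal available to any estimator that works from the histograms. They do not apply to methods that recover the matching from other data, such as feature positions.

## II. RELATED WORK

DI was introduced by Massey [2]; see [3] for a recent survey. For Gaussian sequences it reduces to the log-determinant measures of Granger causality [4], [5]. Entropic central limit theorems for lattice variables [6] give Gaussian approximations for a fixed distribution as $n\to\infty$. Our comparison holds for every $n$ and every distribution, including those with rare codewords or singular covariance.

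The closest statistical model is the broken sample problem, studied by Bai and Hsing [7] and by Jiao, Wu, and Xu [8]. It concerns two bags. Their second-moment formula bounds the mutual information by $-\sum_k\ln(1-\rho_k^2)$, where the $\rho_k$ are canonical correlations. This is twice the Gaussian value, and is infinite if some $\rho_k=1$. With two frames, moreover, the pair distribution is the whole distribution. We treat any number of bags and quantify the dependence that pair distributions miss.

Several bags appear in the split-and-mix protocol of Ishai *et al.* [9]. Balle *et al.* [10] analyzed it for uniform additive shares by counting components of a random graph. Proposition 3 extends that reduction to every $(r-1)$-wise independent distribution on $r$ coordinates.

Our proofs use several earlier ideas. Proposition 1 follows the Fourier method of Halász [11], with vectors grouped into linearly independent sets as in [12], [13]. We choose these sets from a determinantal measure and compare its entropy with its marginals, as in [14]. This yields a bound in terms of the covariance determinant. Proposition 2 is modeled on entropy proofs of permanent bounds [15], [16]. The examples use Paley matrices [17], polynomial relations on finite nets [18], and Reed–Solomon codes.

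## III. PROBLEM FORMULATION

The codewords are $0,\dots,p-1$, with $p\ge2$. Put $d=p-1$ and $r=2M$. A *track* is a vector of codewords

$$W=(W_1,\dots,W_r)=(X_1,Y_1,\dots,X_M,Y_M)$$

with distribution $\theta$. Let $W^1,\dots,W^n$ be i.i.d. tracks. The *bag* $Z_j\in\mathbb Z^d$ lists the counts of the codewords $1,\dots,d$ among $W^1_j,\dots,W^n_j$. These determine the count of codeword $0$.

The two videos are observed as $A_m=Z_{2m-1}$ and $B_m=Z_{2m}$. Write $A^{(m)}=(A_1,\dots,A_m)$ and $A=A^{(M)}$, and similarly for $B$. The DI between the bags is

$$D_n(\theta)=\sum_{m=1}^M I(A^{(m)};B_m\mid B^{(m-1)}).\tag{1}$$

The quantity estimated in [1] is, up to normalization, $D_1$. If the matching is observed, the DI between the videos is $nD_1$.

Let $\Sigma$ be the covariance of $(A,B)$ when $n=1$, so that in general the covariance is $K=n\Sigma$. Let $(\tilde A,\tilde B)$ be Gaussian with covariance $K+I$. Its DI is

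$$G_n(\theta)=\frac12\sum_{m=1}^M\ln\frac{\det\operatorname{Cov}(\tilde B_m\mid\tilde B^{(m-1)})}{\det\operatorname{Cov}(\tilde B_m\mid\tilde A^{(m)},\tilde B^{(m-1)})}.\tag{2}$$

This is the linear Granger measure, including its instantaneous term, after $\Sigma$ is shrunk toward the identity with weight $1/(n+1)$. It depends on $\theta$ only through the distributions of pairs of frames.

We also use the total correlation

$$C_n=\sum_{j=1}^rH(Z_j)-H(Z_1,\dots,Z_r).$$

It satisfies $D_n\le I(A;B)\le C_n$. By data processing, $I(A;B)$ also bounds the DI, in either direction, after any separate processing of the two histogram sequences. This includes the time shifts and windows used for localization in [1].

## IV. LIMITS ON THE NONLINEAR GAIN

The upper bounds below rest on three propositions, stated in Appendix A and proved in Appendix B. The lower bounds are proved in Section V.

### A. Arbitrary Distributions

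**Theorem 1:** For all $M$, $p$, $n$, and $\theta$,

$$-\tfrac12Md\ln(93M)\le D_n-G_n\le Md\ln(186M).$$

Also, $I(A;B)\le I(\tilde A;\tilde B)+Md\ln(186M)$.

*Proof:* Take any $k$ of the bags in any order, relabeled $Z_1,\dots,Z_k$. Let $\Gamma_j=\operatorname{Cov}(\tilde Z_j\mid\tilde Z^{(j-1)})$ be the conditional covariances of their Gaussian counterparts. Define the deficits

$$\Delta_j=\tfrac12\ln\det(2\pi e\,\Gamma_j)-H(Z_j\mid Z^{(j-1)}).$$

We first show that $\Delta_j\ge0$. Let $F$ be the regression matrix of $\tilde Z_j$ on $\tilde Z^{(j-1)}$, and put $R=Z_j-FZ^{(j-1)}$. Then

$$\Gamma_j=\operatorname{Cov}(R)+I+FF^{T}.$$

Let $U$ be independent and uniform on $[0,1)^d$. The Gaussian maximum entropy bound gives

$$H(Z_j\mid Z^{(j-1)})=h(Z_j+U\mid Z^{(j-1)})\le h(R+U)\le\tfrac12\ln\det\big(2\pi e(\operatorname{Cov}(R)+I/12)\big).$$

Since $\operatorname{Cov}(R)+I/12\preceq\Gamma_j$, the deficit is nonnegative.

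Each track contributes to these $k$ bags a $0/1$ vector with at most $k$ ones. Proposition 1, with $N=kd$ and $\rho=2k$, and the chain rule therefore give

$$\sum_{j=1}^k\Delta_j\le\frac{kd}{2}\ln(4\pi e^2k).\tag{3}$$

Let $\Delta_j^{AB}$ be the deficits of $A_1,B_1,\dots,A_M,B_M$, and let $\Delta_m^A$ and $\Delta_m^B$ be those of $A$ and $B$ alone. Then

$$D_n-G_n=\sum_m\Delta^{AB}_{2m}-\sum_m\Delta^B_m,$$

$$I(A;B)-I(\tilde A;\tilde B)=\sum_j\Delta_j^{AB}-\sum_m\Delta_m^A-\sum_m\Delta_m^B.$$

All claims follow from nonnegativity, (3), and $4\pi e^2<93$. ∎

The proof also covers independent tracks with different distributions, with $K$ the covariance of the bags. The bound is informative when $n$ is large, where both $D_n$ and $G_n$ can grow without limit. In particular, DI and the Granger measure rank two candidate videos in the same order whenever their Granger scores differ by more than $\frac32Md\ln(186M)$.

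**Theorem 2:**

(a) For every $\gamma>0$ there is $M_0$ with the following property. For all $M\ge M_0$, $p\ge2$, and $\eta>0$, some $\theta$ satisfies

$$\sup_nG_n\le\eta,\qquad\liminf_{n\to\infty}D_n\ge(1-\gamma)Md\ln M.$$

(b) If $M\ge3$ and $p\ge2M+2$, there is a $\theta$ under which each $X_i$ is independent of each $Y_j$, so that $G_n=0$ for all $n$, and

$$\liminf_{n\to\infty}D_n\ge\tfrac1{64}Mp\ln M.$$

Theorems 1 and 2(a) give, uniformly in $p\ge2$,

$$\sup_{\theta,n}\,(D_n-G_n)=(1+o(1))\,M(p-1)\ln M\qquad(M\to\infty).$$

In (b), making the two videos independent preserves every pair distribution and sets $D_n=0$. In that range of $M$ and $p$, therefore, no function of $n$ and the pair distributions approximates $D_n$ to a smaller order than (2) does.

### B. Distributions Without Pairwise Dependence

Fix $2\le t<r$. We call $\theta$ *$t$-wise independent* if any $t$ of its $r$ coordinates are independent. The marginals are arbitrary. For such $\theta$ the bags are uncorrelated, so $G_n=0$. Let $D^*_t$ be the supremum of $D_n(\theta)$ over these $\theta$ and all $n$. Define

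$$\kappa_s=\frac{\pi}{\sin(\pi/(s-1))},\qquad\Psi_r=\sum_{s=t+1}^r\binom rs\kappa_s\,p^{(s-t)/(s-1)}.$$

**Theorem 3:** Every $t$-wise independent $\theta$ satisfies $D_n\le C_n\le\Psi_r$ for all $n$. For fixed $M$ and $t$, as $p\to\infty$,

$$(r-1-o(1))\,p^{(r-t)/(r-1)}\le D_t^*\le(\kappa_r+o(1))\,p^{(r-t)/(r-1)}.$$

The upper bounds follow from Proposition 2, since the exponent $(s-t)/(s-1)$ increases strictly with $s$. The ratio of the two constants is below $1.21$ for $M=2$ and below $1.03$ for $M=5$. At the highest order of independence the gap closes.

**Theorem 4:** Let $M\ge2$ and $t=r-1$. For all $p\ge2$,

$$-2(r-1)-\tfrac12\ln p\le D_t^*-(r-1)p^{1/(r-1)}\le(r-2)\ln(p+1)+1.$$

If $n\ge19$ and $(n/e)^{r-2}\ge2p$, then the supremum over $t$-wise independent $\theta$ satisfies

$$\ln p\le\sup_\theta D_n\le\ln p+p(e/n)^{r-2}.$$

The upper bounds are Proposition 3. In this class, the best possible DI for a very large bag tends to $\ln p$, which a single feature already attains.

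## V. EXTREMAL EXAMPLES

The first two examples construct a checksum that can be computed from either of two sets of bags. Its entropy is a lower bound on their mutual information. We use a standard fact: a random walk on a finite abelian group converges to the uniform distribution if its steps generate the group and equal zero with positive probability.

### A. Proof of Theorem 2(a)

*Coprime checksums:* Fix $0<\delta<\min(\gamma,1)/4$. Choose $\lceil2/\delta\rceil$ primes $q_g\equiv3\pmod 8$ such that the odd numbers $\nu_g=(q_g+1)/4$ are pairwise coprime and $\ln\nu_g/\ln(4\nu_g)>1-\delta$. Dirichlet's theorem allows this: take each $q_g$ large and congruent to $1$ modulo all the earlier $\nu$'s.

Paley's construction [17] gives a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. Kronecker products then give one of order $b_g=(4\nu_g)^{a_g}2^{a_g'}$. Maximize first $a_g$ and then $a'_g$ subject to $b_g\le\delta M$. For $M$ large, depending only on $\delta$,

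$$\delta M/2<b_g\le\delta M,\qquad a_g\ln\nu_g\ge(1-\delta)\ln M.$$

Keep the longest initial list of indices $g$ with $\sum_g b_g\le(1-2\delta)M$. Then $\sum_g b_g\ge(1-3\delta)M$.

Normalize the $g$th matrix so that its first row and column consist of ones, and delete them. Replace $1$ by $0$ and $-1$ by $1$. The resulting matrix $S_g$ has order $b_g-1$, and

$$|\det S_g|=b_g^{b_g/2}/2^{b_g-1}.$$

The group $\mathbb Z^{b_g-1}$ modulo the row lattice of $S_g$ has this order. Let $\mathcal G_g$ be its largest quotient of odd order. The orders $|\mathcal G_g|=\nu_g^{a_gb_g/2}$ are pairwise coprime, and

$$\sum_g\ln|\mathcal G_g|\ge\tfrac12(1-4\delta)M\ln M.\tag{4}$$

*A pair of sequences:* Let $U$ have frames indexed by $(g,j)$ with $1\le j<b_g$. Let $V$ have $b=\lfloor\delta M\rfloor$ frames. Fix $0<\epsilon\le1/2$ and draw $(U,V)$ as follows, with all unspecified frames equal to $0$.

- With probability $1-\epsilon$ the track is *regular*. Toss a fair coin. On tails, specify nothing. On heads, choose uniformly an index $g$, a row of $S_g$, and a codeword $c\ne0$. Put $U_{g,j}=c$ for $j$ in the support of that row.
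- With probability $\epsilon$, choose $j\le b$ and $c\ne0$ uniformly. Put $V_j=c$, and put $U_{g,j}=c$ for every $g$ with $j<b_g$.

Fix $g$ and $c$. The vector of counts of $c$ in the frames $(g,\cdot)$ of $U$ is congruent, modulo the row lattice of $S_g$, to the vector of counts of $c$ in the first $b_g-1$ frames of $V$. Hence the bags of $U$ and the bags of $V$ determine a common element of $(\bigoplus_g\mathcal G_g)^d$.

This element performs a random walk in which regular tracks give the step zero. For each $c$, the map $\mathbb Z^b\to\bigoplus_g\mathcal G_g$ is onto every summand. It is therefore onto the sum, because the orders are coprime. So the steps generate the group, and

$$\liminf_{n\to\infty} I(\text{bags of }U;\text{bags of }V)\ge d\sum_g\ln|\mathcal G_g|.\tag{5}$$

*Small correlations:* The indicator vectors of regular values of $U$ include zero and a basis. Thus there is a constant $c_0$, independent of $\epsilon$, such that

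$$\max|f-Ef|\le c_0\sqrt{\operatorname{Var}f}$$

for every linear function $f$ of the indicator vector of $U$. A linear function $f'$ of the indicator vector of $V$ vanishes on regular tracks. Hence $(E|f'|)^2\le\epsilon Ef'^2$ and $\operatorname{Var}f'\ge(1-\epsilon)Ef'^2$. It follows that $|\operatorname{Corr}(f,f')|\le c_0\sqrt{2\epsilon}$.

Multiplying the covariance by $n$ and adding $I$ cannot increase this bound. The corresponding Gaussian mutual information, $-\frac12\sum_k\ln(1-\rho_k^2)$, therefore tends to zero with $\epsilon$, uniformly in $n$.

*The videos:* Let $(U',V')$ be an independent copy of $(U,V)$. Put

$$X=(V',U,0,\dots,0),\qquad Y=(0^b,U',V,0,\dots,0).$$

Both fit into $M$ frames. The sequence $V'$ ends before $U'$ begins, and $U$ ends before $V$ begins. By the chain rule and the independence of the copies, $D_n$ is at least twice the mutual information in (5). By (4),

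$$\liminf_n D_n\ge(1-4\delta)Md\ln M.$$

Finally, $G_n\le I(\tilde A;\tilde B)$, which is twice the Gaussian mutual information above. This is at most $\eta$ for small $\epsilon$. ∎

### B. Proof of Theorem 2(b)

Put $s=\lceil M/2\rceil$ and choose a prime $q\in[2s,4s]$. Then $q\le p$, and $L=\lfloor p/q\rfloor\ge p/(8s)$. Identify $Lq$ of the codewords with $\{1,\dots,L\}\times\mathbb F_q$. Choose distinct $\alpha_1,\dots,\alpha_s,\beta_1,\dots,\beta_s\in\mathbb F_q$.

Draw $\ell,\ell'$ independently and uniformly from $\{1,\dots,L\}$. If $\ell=\ell'$, draw $(u,v)$ uniformly from $\mathbb F_q^2$ and put $u'=u$. Otherwise draw $(u,u')$ uniformly and put $v=0$. Define

$$X_j=(\ell,u+\alpha_jv),\qquad Y_{s-1+j}=(\ell',u'+\beta_jv),\qquad1\le j\le s,$$

and let the other frames be constant. Given $(\ell,\ell')$, the pair $(u+\alpha_iv,\,u'+\beta_jv)$ is uniform on $\mathbb F_q^2$. Hence each frame of $X$ is independent of each frame of $Y$. The timing of the frames gives $D_n=I(A;B)$.

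Consider the sums

$$R_{c,a,b}=\sum_{i:\ \ell_i=\ell_i'=c}u_i^av_i^b\in\mathbb F_q,\qquad 1\le c\le L,\quad a\ge0,\quad b\ge1,\quad a+b<s.$$

For $k<s$, the bag $A_j$ determines the value at $\alpha_j$ of the polynomial

$$x\mapsto\sum_{i:\ \ell_i=c}(u_i+xv_i)^k.$$

By interpolation, $A$ determines its coefficients. For $1\le b\le k$, the coefficient of $x^b$ is $\binom kbR_{c,k-b,b}$, and $\binom kb\ne0$ in $\mathbb F_q$. So $A$ determines the whole vector $R$. The same argument applies to $B$, since $v\neq0$ implies $\ell'=\ell$ and $u'=u$.

The vector $R$ is a random walk on $\mathbb F_q^{Ls(s-1)/2}$ whose step is zero with positive probability. Its steps generate the group, because distinct monomials of degree less than $q$ are linearly independent functions. Therefore

$$D_n\ge H(R)\longrightarrow L\,\frac{s(s-1)}2\ln q\ge\frac{ps}{32}\ln M\ge\frac{Mp}{64}\ln M.\qquad∎$$

### C. Lower Bounds in Theorems 3 and 4

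Let $\theta$ be $t$-wise independent. The last term of (1) equals

$$I(B_M;A,B^{(M-1)})-I(B_M;B^{(M-1)}).$$

The first quantity is $C_n$ minus the total correlation of the first $r-1$ bags. The second is at most the total correlation of the last $r-1$ bags. Proposition 2 gives

$$D_n\ge C_n-2\Psi_{r-1}.\tag{6}$$

If $t=r-1$, any $r-1$ bags are independent, and (6) holds with $\Psi_{r-1}=0$.

For Theorem 3, let $q\ge r$ be the largest prime not exceeding $p$. Let $W$ list the values, at $r$ distinct points of $\mathbb F_q$, of a uniformly random polynomial of degree less than $t$. This distribution is $t$-wise independent. On its support, its density with respect to the product of its marginals is $q^{r-t}=\mu^{r-1}$, where $\mu=q^{(r-t)/(r-1)}$.

In the likelihood ratio (8) of Appendix A, keep only the terms with $\sigma_1=\dots=\sigma_r$. This gives $\mathcal L\ge(\mu^n/n!)^{r-1}$. Take $n=\lfloor\mu\rfloor$ and use $n!\le en^{n+1/2}e^{-n}$ to obtain

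$$C_n\ge(r-1)\left(\mu-2-\tfrac12\ln\mu\right).\tag{7}$$

Since $q/p\to1$ and $\Psi_{r-1}=o(\mu)$, (6) and (7) prove the lower bound of Theorem 3.

For Theorem 4, take $W$ uniform subject to $\sum_jW_j\equiv0\pmod p$. Then (7) holds with $\mu=p^{1/(r-1)}$, and $D_n=C_n$ by (6). For every $n$, the sum modulo $p$ of the codewords in the last bag is uniform and is determined by the other bags. Thus $D_n\ge\ln p$. ∎

Table I evaluates $\Psi_r$ for the 500-word visual codebook of [1]. For comparison, the polynomial example has $D_1\ge\ln q$. Indeed, for $m=\lceil(t+1)/2\rceil$, the frame $Y_m$ is independent of $Y^{(m-1)}$ but is determined by $(X^{(m)},Y^{(m-1)})$. With $q=499$ and 1000 matched features, its DI exceeds 6200 nats in every column.

**TABLE I.** Upper bounds on $D_n$ for $t$-wise independent tracks, $p=500$, and all $n$

| $(M,t)$ | (2, 2) | (2, 3) | (5, 8) | (5, 9) |
|---|---|---|---|---|
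| Bound in nats | 510 | 29 | 216 | 19 |

## VI. CONCLUSION

For histograms of independent feature tracks, the gain of DI over the regularized Granger measure is bounded independently of the number of features. Its largest value is asymptotic to $M(p-1)\ln M$ for long sequences. For a fixed number of pairwise independent frames, it is sublinear in $p$. With $M$ and $p$ fixed, a nonlinear gain that keeps growing with $n$ therefore requires more than the per-frame histograms. The exact constant in Theorem 3 for $t<2M-1$ remains open.

## APPENDIX A
## ENTROPY AND TOTAL CORRELATION

**Proposition 1:** Let $\xi_1,\dots,\xi_n$ be independent, finitely supported random vectors in $\mathbb Z^N$. Suppose that any two values of the same $\xi_i$ have squared distance at most $\rho$, where $\rho\ge1$. If $Z=\sum_i\xi_i$ has covariance $K$, then

$$H(Z)\ge\tfrac12\ln\det(I+2K)-\tfrac N2\ln(e\rho).$$

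In the next two propositions, $r$ need not be even. For $S\subseteq\{1,\dots,r\}$, let $\theta_S$ be the marginal of $\theta$ on $S$. Put $Q=\prod_j\theta_j$ and, on the support of $Q$,

$$T_S(w)=\frac{\theta_S(w_S)}{\prod_{j\in S}\theta_j(w_j)},\qquad T=\theta/Q.$$

Under $Q$, given the bags, the coordinates are arranged independently and uniformly. Hence $C_n=E_\theta\ln\mathcal L$, where the likelihood ratio of the bags is the following average over permutations of $\{1,\dots,n\}$:

$$\mathcal L=\frac1{(n!)^r}\sum_{\sigma_1,\dots,\sigma_r}\ \prod_{i=1}^nT\big(W_1^{\sigma_1(i)},\dots,W_r^{\sigma_r(i)}\big).\tag{8}$$

**Proposition 2:** For every $\theta$ and $k\ge1$, with $C_0=0$,

$$C_k-C_{k-1}\le\sum_{|S|\ge2}E_\theta\ln\left(1+\frac{(T_S-1)_+}{k^{|S|-1}}\right).\tag{9}$$

If $\theta$ is $t$-wise independent, with $2\le t<r$, then $C_n\le\Psi_r$ for all $n$.

**Proposition 3:** Let $r\ge4$ and let $\theta$ be $(r-1)$-wise independent. For all $n$,

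$$C_n\le(r-1)p^{1/(r-1)}+(r-2)\ln(p+1)+1.$$

If $n\ge19$ and $(n/e)^{r-2}\ge2p$, then also $C_n\le\ln p+p(e/n)^{r-2}$.

## APPENDIX B
## DERIVATION OF THE BOUNDS

### Proof of Proposition 1

Primes denote independent copies. For $v\ne0$, let

$$\lambda_v=\sum_iP(\xi_i-\xi_i'=v),$$

and retain only those $v$ with $\lambda_v>0$. Then $\sum_v\lambda_vvv^T=2K$ and $\|v\|^2\le\rho$.

Put $\psi(x)=1-\cos2\pi x$ and $\phi_i(\omega)=E\exp(2\pi\sqrt{-1}\,\omega\cdot\xi_i)$. By Parseval's identity and $|\phi_i|^2\le\exp(|\phi_i|^2-1)$,

$$e^{-H(Z)}\le P(Z=Z')\le\int_{[0,1]^N}\exp\Big(-\sum_v\lambda_v\psi(v\cdot\omega)\Big)d\omega.\tag{10}$$

For a set $J$ of retained vectors, define

$$w(J)=\det\operatorname{Gram}(J)\prod_{v\in J}\lambda_v,\qquad w(\emptyset)=1.$$

The Cauchy–Binet formula gives $\sum_Jw(J)=\det(I+2K)$. Draw $J$ with probability proportional to $w(J)$, and put $c_v=P(v\in J)>0$. The set $J$ is always linearly independent, so $\sum_vc_v\le N$.

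The sum in (10) equals $E_J\sum_{v\in J}(\lambda_v/c_v)\psi(v\cdot\omega)$. For linearly independent $J$, the map $\omega\mapsto(v\cdot\omega\bmod1)_{v\in J}$ is a surjective homomorphism of tori. It therefore preserves the uniform measure. Hölder's inequality now bounds the integral in (10) by

$$\prod_v\left(\int_0^1e^{-(\lambda_v/c_v)\psi(x)}dx\right)^{c_v}.$$

Since $\psi(x)\ge8x^2$ for $|x|\le1/2$, we have $\int_0^1e^{-a\psi(x)}dx\le\sqrt{\pi/(8a)}\le a^{-1/2}$. Consequently,

$$2H(Z)\ge\sum_vc_v\ln(\lambda_v/c_v).\tag{11}$$

On the other hand, $\ln\det(I+2K)=H(J)+E\ln w(J)$. Subadditivity of entropy over the indicators of $v\in J$ gives $H(J)\le\sum_vc_v\ln(e/c_v)$. Hadamard's inequality gives $\det\operatorname{Gram}(J)\le\rho^{|J|}$. Thus

$$\ln\det(I+2K)\le\sum_vc_v\ln(\lambda_v/c_v)+N\ln(e\rho).$$

Combining this with (11) completes the proof. ∎

### Proof of Proposition 2

Let $Z$ be the bags of $k$ tracks. The pair $(W^k,Z)$ is equivalent to $W^k$ together with the bags of the first $k-1$ tracks. Its Kullback–Leibler divergence between the models $\theta$ and $Q$ is therefore $\mathrm{KL}(\theta\|Q)+C_{k-1}$.

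Under $Q$, the conditional distribution of $W^k$ given $Z$ is the product $\hat Q$ of the $r$ empirical marginals. Conditioning on $Z$ first, and then using joint convexity of the divergence, gives

$$\mathrm{KL}(\theta\|Q)+C_{k-1}=C_k+E_\theta\,\mathrm{KL}(P_{W^k\mid Z}\|\hat Q)\ge C_k+\mathrm{KL}(\theta\|\bar Q),$$

where $\bar Q=E_\theta\hat Q$. Hence

$$C_k-C_{k-1}\le E_\theta\ln\frac{\bar Q(W)}{Q(W)}.\tag{12}$$

The distribution $\bar Q$ is that of $(W_1^{I_1},\dots,W_r^{I_r})$, where the $I_j$ are independent and uniform on $\{1,\dots,k\}$. Let $\Pi$ be the partition of the coordinates according to equal values of $I_j$. Then

$$\frac{\bar Q}{Q}=E_\Pi\prod_{S\in\Pi}T_S\le E_\Pi\prod_{S\in\Pi,\ |S|\ge2}\big(1+(T_S-1)_+\big).$$

Expand the last product. A given family of disjoint sets is contained in $\Pi$ with probability at most the product of the numbers $k^{1-|S|}$ over the family. Summing over all families gives

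$$\frac{\bar Q}{Q}\le\prod_{|S|\ge2}\big(1+(T_S-1)_+k^{1-|S|}\big).$$

Together with (12), this proves (9).

Now let $\theta$ be $t$-wise independent. Only sets of size $s>t$ contribute to (9). For $s\ge3$ and $a\ge0$,

$$\sum_{k\ge1}\ln(1+ak^{1-s})\le\int_0^\infty\ln(1+ax^{1-s})\,dx=\kappa_sa^{1/(s-1)}.$$

It remains to bound $E_\theta T_S^{1/(s-1)}$. Choose $S_0\subset S$ of size $t$. Since $\theta_S\le\theta_{S_0}=\prod_{j\in S_0}\theta_j$, we have

$$T_S\le\prod_{j\in S\setminus S_0}\theta_j(W_j)^{-1}.$$

Each of these $s-t$ factors has expectation at most $p$. Hölder's inequality gives $E_\theta T_S^{1/(s-t)}\le p$, and Jensen's inequality then gives

$$E_\theta T_S^{1/(s-1)}\le p^{(s-t)/(s-1)}.$$

Summing over $S$ yields $C_n\le\Psi_r$. ∎

### Proof of Proposition 3

By $(r-1)$-wise independence,

$$\sum_{w_j}\theta_j(w_j)T(w)=1\tag{13}$$

for each $j$ and all values of the other coordinates. In particular, $T(w)\le1/\theta_j(w_j)$.

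*Reduction to orbits:* In (8) we may fix $\sigma_1$ to be the identity. Let $O$ be the number of orbits of the group generated by independent uniform permutations $\sigma_2,\dots,\sigma_r$. We claim that

$$C_n\le\ln E_\theta\mathcal L\le\ln E\,p^{O}.\tag{14}$$

The first inequality is Jensen's. For the second, write $E_\theta\mathcal L=E_Q[\mathcal L\prod_iT(W^i)]$ and fix the permutations. The integrand has $2n$ factors $T$, and each of the $rn$ independent variables $W_j^i$ occurs in two of them. Regard the factors as vertices and the variables as edges. This $r$-regular multigraph has $O$ components, and the expectation factors over them.

In one component, choose a spanning tree and root it at a leaf. The root meets an edge outside the tree, say $W_j^i$. Bound the root factor by $1/\theta_j(W_j^i)$. Now integrate the tree edges in order of increasing distance from the root. When its turn comes, each edge occurs only in the factor at its far end, and (13) removes that factor. What remains is $E_Q[1/\theta_j(W_j^i)]\le p$. This proves (14).

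*The uniform bound:* A uniform permutation preserves each part of a given partition with sizes $n_1,\dots,n_c$ with probability $\binom n{n_1,\dots,n_c}^{-1}$. Therefore

$$P(O=c)\le\frac1{c!}\sum_{\substack{n_1+\dots+n_c=n\\ n_i\ge1}}\binom n{n_1,\dots,n_c}^{2-r}.$$

The sum has at most $\binom{n+1}c$ terms. Each multinomial coefficient is at least

$$\frac{n!}{(n-c+1)!}=\frac{c!}{n+1}\binom{n+1}c.$$

It follows that $P(O=c)\le(n+1)^{r-2}/(c!)^{r-1}$. With $\mu=p^{1/(r-1)}$,

$$E\,p^O\le(n+1)^{r-2}\sum_c(\mu^c/c!)^{r-1}\le(n+1)^{r-2}e^{(r-1)\mu}.$$

This proves the uniform bound for $n\le p$, without the final $+1$. For $n>p$, (9) and $E_\theta T\le p$ give

$$C_n\le C_p+\sum_{k>p}pk^{1-r}\le C_p+1.$$

*Large $n$:* Lemma 4.5 of [10] states the following. For $k\ge3$ independent uniform permutations of $n\ge19$ points, and $p\le\frac12(n/e)^{k-1}$, the number of orbits satisfies

$$E\,p^O\le p+p^2(n/e)^{1-k}.$$

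Taking $k=r-1$ and applying (14) completes the proof. ∎
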